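# Tight bounds for distributed *k*-service assignment with small demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-SERVICE ASSIGNMENT problem ($k$-SA), a client yields its profit only if its whole demand is placed on a prescribed number, at most $k$, of neighboring servers. We determine how close to the optimum a fast CONGEST algorithm can get when every demand is at most an $r$-fraction of each adjacent capacity. Let $k\ge3$ and $r\le 1/\ln(ek)$, and let the input numbers be polynomially bounded integers. Put $\psi=r\sqrt k$ if $r\le1/k$, and $\psi=\sqrt{r\ln(ekr)}$ otherwise. We show that (i) the ratio $1+O(\psi)+\varepsilon$ can be achieved in expectation in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds, and (ii) for an absolute constant $c_0>0$, the ratio $1+c_0\psi$ requires $n^{\Omega(1)}$ rounds once $n$ exceeds a fixed polynomial in $k/r$. We also show that $\Theta(\sqrt k)$ maximum demands per server is the extra capacity that is necessary and sufficient for an approximation scheme with the running time in (i). The main tool is a CONGEST algorithm for discrepancy minimization. It attains the constant Komlós bound in $\mathrm{poly}(\Delta\log n)$ rounds on matrices with at most $\Delta$ nonzeros per row and column. It also splits any hypergraph of rank $k$ with imbalance $\varepsilon\deg(v)+O(\sqrt k)$ at every vertex $v$, in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds on the incidence graph. Both discrepancy bounds hold with high probability.

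## 1 Introduction

The $k$-SERVICE ASSIGNMENT problem ($k$-SA) was introduced by Halldórsson, Köhler and Rawitz [20]. Its input is a bipartite network of clients and capacitated servers. A client $c$ pays a profit $p(c)$ if its demand $d(c)$ is placed in full on each of $\kappa(c)\le k$ adjacent servers, and otherwise it pays nothing. The nodes must find an assignment of large total profit by exchanging short messages. The case $k=1$ models cell selection in wireless networks [3,27], and larger values of $k$ model replicated storage.

In such applications a single client usually occupies a small part of a server. An instance is *$r$-restricted* if every demand is at most an $r$-fraction of each adjacent capacity. For these instances, [20] gives a distributed $(1+\varepsilon)\frac{k+1-r}{1-r}$-approximation, and a $(1+\varepsilon)(k+1)$-approximation that augments capacities by a factor of $1+r$. Neither ratio approaches 1 as $r$ decreases. This raises two questions. How much profit must a fast distributed algorithm lose when demands are small? And how much extra capacity removes the loss?

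A partial answer comes from solving a linear program and rounding it independently at each client [8,22,29]. For small $r$, a standard calculation gives the ratio $1+O(\sqrt{r\log(k/r)})$. This method is limited by the fluctuation of the loads, which is of order $\sqrt r$ relative to the capacities. Centralized rounding in the style of Beck and Fiala [9] has a loss that is linear in $r$, but it solves a long sequence of global linear systems. We show that the linear dependence on $r$ is attainable with short messages, and we find the optimal dependence on $k$.

**Our results** Define
$$
\psi(k,r)\triangleq\begin{cases} r\sqrt k & \text{if } r\le 1/k,\\ \sqrt{r\ln(ekr)} & \text{if } r\ge 1/k.\end{cases}
$$
We work in the CONGEST model with polynomially bounded integer inputs. Let $k\ge3$ and $r\le1/\ln(ek)$.

1. There is an algorithm for $r$-restricted $k$-SA with ratio $1+O(\psi(k,r))+\varepsilon$ in expectation that runs in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds (Theorem 9).
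2. On unrestricted instances, the ratio $1+\varepsilon$ can be achieved in expectation in the same time, if each server may exceed its capacity by $O(\sqrt k)$ times its largest adjacent demand (Theorem 10).
3. There are absolute constants $c_0,c_1>0$ such that, for $n\ge(k/r)^{1/c_1}$, the ratio $1+c_0\psi(k,r)$ requires $\Omega(n^{c_1})$ rounds. For $n\ge k^{2/c_1}$, so does the ratio $1+c_0/\sqrt k$ with an excess of $c_0\sqrt k$ largest demands per server (Theorem 13).

Thus, for fixed $k$ and $r$ in this range, the best ratio attainable in polylogarithmic time is $1+\Theta(\psi(k,r))$. The augmentation needed for an approximation scheme is $\Theta(\sqrt k)$ demands. The lower bounds are unconditional and allow unlimited local computation. They are caused by bandwidth, since packing problems have fast approximation schemes when messages are unbounded [17]. For $r\ge k^{-0.9}$, independent rounding already gives the upper bound in item 1, and our contribution in that range is the lower bound.

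The upper bounds rest on a distributed algorithm for discrepancy minimization (Theorem 5). Suppose that the columns of a matrix $A$ have Euclidean norm at most 1, and that every row and column has at most $\Delta$ nonzeros. In $\mathrm{poly}(\Delta\log n)$ rounds the algorithm finds signs $\chi$ such that $\|A\chi\|_\infty=O(1)$ with high probability. As a consequence, the edges of a rank-$k$ hypergraph with arbitrary degrees can be two-colored with imbalance $\varepsilon\deg(v)+O(\sqrt k)$ at every vertex $v$ (Corollary 6). We are not aware of an earlier CONGEST algorithm with either guarantee. The constants and the degrees of the polynomials are large, and we do not optimize them.

**Related work** For $k=1$, the rounding of Shmoys and Tardos [31] exceeds each capacity by at most one demand. Bernstein, Gupta and Wang [11] implemented it in the CONGEST model for load balancing. Degree splitting with imbalance $\varepsilon\deg(v)+O(1)$ is known for graphs [16,26]. These algorithms rely on matchings, paths and cycles, which are specific to rank two. Splitting algorithms based on the Lovász Local Lemma [21] apply more widely, but their error bounds grow at least like the square root of the degree.

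The Komlós conjecture, and with it the $O(\sqrt k)$ bound conjectured by Beck and Fiala [9], was proved by Guo, Fang and Lu [18]. The same authors gave a sequential polynomial-time algorithm [19], building on Bansal and Jiang [7] and on work of Guillen and Kobzar. See [1,4] for later improvements.

Our signing algorithm uses the framework of [19]. From it we take the classification of rows, the removal of dominant entries, the row barriers, the weighted Gram matrix with a diagonal reserve, and the trace argument for finding directions. The algorithm of [19] computes the top eigenvector of the Gram matrix and moves in one direction at a time. We replace the eigenvector by auxiliary variables that are stored at the nodes and evolve with the signing. We then prove that the resulting local potential has either a large gradient or *linearly many* directions of negative curvature. This allows all parts of the network to progress at once. Random steps have been used before in discrepancy [25] and for escaping saddle points [15]. For short rows our bound has the form of Spencer's theorem [32].

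Lower bounds for approximation in the CONGEST model have been derived from set disjointness and error-correcting codes [6,14]. We combine this approach with PCPs of proximity [10,13]. We amplify the resulting gap by composing it with a sign matrix, an idea that Charikar, Newman and Nikolov [12] used to prove NP-hardness of discrepancy minimization.

**Paper organization** Section 2 fixes the definitions and the model. The signing algorithm is given in Sect. 3 and is applied to $k$-SA in Sect. 4. The lower bound is proved in Sect. 5.

## 2 Preliminaries

### 2.1 Problem definition

An instance of $k$-SA is a bipartite graph on $n$ nodes, which are clients and servers. A server $s$ has a capacity $cap(s)$. A client $c$ has a demand $d(c)$, a profit $p(c)$ and a requirement $\kappa(c)\in\{1,\dots,k\}$. A *star* consists of a client $c$ and $\kappa(c)$ of its neighbors.

An *assignment* selects at most one star per client. Its profit is the total profit of the clients that have a star. The *load* of a server is the total demand of the selected stars that contain it. An assignment is *feasible* if no load exceeds the corresponding capacity, and OPT is the largest profit of a feasible assignment.

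Let $d_{\max}(s)$ be the largest demand adjacent to $s$. The instance is *$r$-restricted* if $d_{\max}(s)\le r\cdot cap(s)$ for all $s$. An assignment has *overload* $V$ if each server $s$ has load at most $cap(s)+V\cdot d_{\max}(s)$. A randomized algorithm has *ratio* $\alpha$ if its expected profit is at least $\mathrm{OPT}/\alpha$.

### 2.2 Definitions, notation, and assumptions

Demands, profits and capacities are positive integers bounded by a known value $U=n^{O(1)}$, where $U\ge n$. All nodes know $n$, $k$, $r$ and $\varepsilon$.

For $L\ge1$, let $\varphi(k,L)\triangleq\sqrt k$ if $L\ge k$, and $\varphi(k,L)\triangleq\sqrt{L\ln(ek/L)}$ otherwise. Then $\psi(k,r)=r\varphi(k,1/r)$. As a function of $L$, $\varphi$ is non-decreasing and $\varphi/\sqrt L$ is non-increasing. Since $\varphi(2k,2L)=\sqrt2\,\varphi(k,L)$, it follows that
$$\varphi(2k,2^tL)\le 2^{t/2}\varphi(k,L)\quad\text{for } t\ge1. \tag{1}$$
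Also, $1\le\varphi(k,L)\le L$ whenever $L\ge\ln(ek)$.

The $i$th row of a matrix $A$ is denoted by $a_i$, and $\|A\|$ is the spectral norm. We write $y_+=\max\{y,0\}$.

### 2.3 Execution model

We use the synchronous CONGEST model [28], in which each edge carries $O(\log n)$ bits per round. Nodes have unique identifiers and private random bits, and local computation is unrestricted. Only Lemma 7 uses much local computation, namely $n^{O(k)}$ operations per iteration. *With high probability* means with probability at least $1-n^{-a}$, for any prescribed constant $a$.

A matrix is given as a network with one node per row, one node per column, and one edge per nonzero entry. Both endpoints of an edge know the entry.

## 3 Distributed signing algorithm

Let $\Delta\ge2$ be an integer and let $\lambda\ge1$. Call a matrix $A$ *$(\Delta,\lambda)$-bounded* if every row and column has at most $\Delta$ nonzeros, and every column $j$ satisfies
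$$\sum_i a_{ij}^2\le e^{\lambda^2}\qquad\text{and}\qquad\sum_{i:\,\|a_i\|_2>1}a_{ij}^2\le1 .$$
If all columns have norm at most 1, both inequalities hold with $\lambda=1$. In this section we compute signs $\chi$ with $\|A\chi\|_\infty=O(\lambda)$.

All entries lie in $[-1,1]$, so we may assume $\lambda\le\Delta$, as otherwise random signs suffice. Throughout the section, *poly* denotes a quantity bounded by a fixed polynomial in $\Delta\log n$.

### 3.1 Row classification

We first truncate every entry toward zero to a multiple of $1/\Delta$. This preserves boundedness and changes each signed row sum by at most 1. We then add the negation of every row, so that it suffices to bound row sums from above. This doubles the two column sums above.

The algorithm maintains a fractional signing $x$, initially 0, and a set $J$ of *alive* columns, initially all columns. Row $i$ has a *support* $S_i\subseteq J$, initially the set of its nonzero positions. It also has a *tracked sum*
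$$D_i=o_i+\sum_{j\in S_i}a_{ij}x_j .$$
The offset $o_i$ is initially 0. When $j$ leaves $S_i$, we add $a_{ij}x_j$ to $o_i$, so that $D_i$ does not change.

Define $b_i\in\mathbb R^J$ by $b_{ij}=a_{ij}^2$ for $j\in S_i$, and $b_{ij}=0$ otherwise. Let
$$m_i\triangleq\sum_j b_{ij},\qquad E_i\triangleq\sum_j b_{ij}(2-x_j^2)\in[m_i,2m_i].$$
Row $i$ is *heavy* if $m_i>200$, and *light* if $0<m_i\le200$. A heavy row had norm above 1 initially, and therefore
$$\sum_{i\text{ heavy}}b_{ij}\le2\quad\text{for every } j. \tag{2}$$

Put $\beta=10^5\lambda$. The *slack* and the *weight* of a light row are
$$s_i\triangleq21\beta-D_i-\beta\sqrt{E_i},\qquad w_i\triangleq s_i^{-4}e^{-\lambda s_i}.$$
As in [19], the weights are collected in a matrix indexed by $J$:
$$M\triangleq\sum_{i\text{ light}}w_i\,b_ib_i^{T}+\frac1{400}\sum_{i\text{ heavy}}\mathrm{diag}(b_i).$$
This matrix is positive semidefinite and has nonnegative entries.

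The algorithm runs for $1/\tau=\Theta(\log n)$ phases. After $t$ phases it satisfies the following invariant.

> $\mathcal I(t)$: $\|x\|_\infty\le1$, every light row has $s_i>0$, every heavy row has $|D_i|\le t\tau$, and $\|M\|\le1+t\tau$.

A column is *finished* if $|x_j|\ge1-1/\Delta$. Procedure **Clean-Up** first removes the finished columns from $J$ and from all supports. Then each light row *prunes* its support: as long as some $j\in S_i$ has $\beta^2b_{ij}>m_i$, it removes the first such $j$ from $S_i$.

**Lemma 1** *Invariant $\mathcal I(0)$ holds initially, and **Clean-Up** preserves $\mathcal I(t)$ for $t\le1/\tau$. The entries that are ever pruned from a row have total absolute value at most $29\beta$.*

*Proof* A light row has $\sqrt{E_i}\le20$. If in addition $|D_i|\le1$, then $s_i\ge\beta-1$, and so $w_i\le10^{-10}e^{-\lambda^2}$. By Cauchy–Schwarz, such a row satisfies
$$w_ib_ib_i^T\preceq w_im_i\,\mathrm{diag}(b_i)\preceq \tfrac1{400}e^{-\lambda^2}\mathrm{diag}(b_i). \tag{3}$$
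Together with (2) and the bound on the column sums, this gives $\|M\|\le1/100$ initially.

Removing an entry from a light row leaves $D_i$ unchanged and decreases $E_i$. Hence it increases $s_i$ and decreases $w_i$. As long as no row is reclassified, removals therefore decrease $M$ entrywise. When a heavy row is reclassified as light, (3) shows that $M$ decreases in the semidefinite order. Neither change increases $\|M\|$.

A pruned entry satisfies
$$|a_{ij}|\le\frac{\beta b_{ij}}{\sqrt{m_i}}\le2\beta\left(\sqrt{m_i}-\sqrt{m_i-b_{ij}}\right).$$
These bounds telescope to at most $2\beta\sqrt{200}<29\beta$. □

### 3.2 A local potential

Consider phase $t$, which starts after **Clean-Up** with $\mathcal I(t-1)$ in force. The set $J$ and the supports stay fixed during the phase. Let $\nu=|J|$ and $\Lambda=1+t\tau\in[1,2]$, and let $D_i^0$ be the value of $D_i$ at the start of the phase. The nodes do not need to know $\nu$.

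The bound $\|M\|\le\Lambda$ has a local certificate. Since $M$ is symmetric and nonnegative, the bound follows from any positive vector $u$ with $Mu\le\Lambda u$. We give each column $j\in J$ a second variable $u_j$, and define
$$g_j\triangleq(Mu)_j-\Lambda u_j+1 .$$
The potential is
$$F(x,u)\triangleq\sum_{j\in J}\left(1-x_j^2+\tau u_j+K(g_j)_+^3\right)+\frac K{\tau^2}\sum_{i\text{ heavy}}(D_i-D_i^0)^2,$$
where $K=10^5\Delta^4$.

At the start of the phase $\|M\|\le\Lambda-\tau$, and we set
$$u=\frac2\Lambda\sum_{q=0}^{R}(M/\Lambda)^q\mathbf 1,\qquad R=\Theta(\tau^{-1}\log n). \tag{4}$$
Then $\Lambda u-Mu=2(\mathbf 1-(M/\Lambda)^{R+1}\mathbf 1)\ge\frac32\mathbf 1$ and $\sum_ju_j\le2\nu/\tau$. Hence, with room for numerical error, the phase starts with $u>0$, with all $g_j\le0$, and with $F\le4\nu$.

A state $(x,u)$ is *safe* if $\|x\|_\infty\le1$, $u>0$, all slacks are positive, all $g_j\le3/4$, and all heavy rows have $|D_i-D_i^0|\le\tau$. The initial state is safe. In a safe state every term of $F$ is nonnegative.

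We preserve safety by stopping all movement near places where it is in danger. Write $j\sim l$ if $j=l$ or if $j$ and $l$ lie in a common support. Each column is related to at most $\Delta^2$ columns. A column $j$ is *alarmed* if one of the following holds:

- $g_j>1/2$. This test may be approximate, and it may answer either way when $0.4<g_j\le1/2$.
- $u_l>K/\tau$ for some $l\sim j$.
- $j$ lies in the support of a heavy row with $|D_i-D_i^0|>\tau/2$.

A column $l\in J$ is *free* if it is not finished and no $j\sim l$ is alarmed. Let $G$ and $H$ be the gradient and the Hessian of $F$ with respect to the variables $x_l,u_l$ of the free columns.

**Lemma 2** *In a safe state $\|M\|\le\Lambda$, and every light row has $w_i\le2\Delta^4$ and $s_i\ge1/(2\Delta)$. Moreover, if $Q$ is a sufficiently large polynomial in $\Delta\log n$, then $\|G\|_\infty\le Q$ and $\|H\|\le Q$. Adding a vector $v$ with $\|v\|_\infty\le1/Q$ to the free variables gives a safe state and increases $F$ by at most*
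$$\langle G,v\rangle+\tfrac12v^THv+Q\nu\|v\|_\infty^3 .$$

*Proof* From $g_j\le3/4$ we get $Mu\le\Lambda u$ and $u_j\ge1/8$. Thus $\|M\|\le\Lambda\le2$. For $j\in S_i$ we have $M_{jj}\ge w_i\Delta^{-4}$, which bounds $w_i$. Either $s_i>1/\lambda\ge1/\Delta$, or $s_i^{-4}\le ew_i\le 2e\Delta^4$. In both cases $s_i\ge1/(2\Delta)$.

Since $E_i\ge\Delta^{-2}$, the partial derivatives of $s_i$ up to order three are poly on the cube. For large $Q$ the move stays in the cube, keeps $u$ positive and keeps $s_i\ge1/(4\Delta)$. So the derivatives of $w_i$ up to order three are poly along the move.

If $g_j$ depends on a free variable, then $j$ is not alarmed. Hence $g_j\le1/2$, and every $u_l$ that occurs in $g_j$ is at most $K/\tau$. The derivatives of $g_j$ up to order three are therefore poly, and $g_j$ stays below $3/4$. Similarly, a heavy row that contains a free column has $|D_i-D_i^0|\le\tau/2$, and it stays within $\tau$.

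Every term of $F$ has poly variables, every variable occurs in poly terms, and $(\cdot)_+^3$ has a Lipschitz second derivative. The remaining claims follow from Taylor's theorem. □

### 3.3 Negative curvature

The next lemma is the core of the analysis. Call a safe state *regular* if $F\le20\nu$ and fewer than $\nu/100$ columns of $J$ are finished.

**Lemma 3** *Let $Q$ be a sufficiently large polynomial in $\Delta\log n$. In a regular state, either $\|G\|_2^2\ge\tau^2\nu/400$, or $H$ has at least $\nu/10$ eigenvalues that are at most $-1/Q$.*

*Proof* Assume that $\|G\|_2^2<\tau^2\nu/400$. We construct a subspace of dimension at least $\nu/10$ on which $H$ is negative.

*Step 1: most columns are usable.* Since $F\le20\nu$, at most $400\nu/K$ columns have $g_j>0.4$, at most $20\nu/K$ columns have $u_j>K/\tau$, and at most $80\nu/K$ heavy rows have $|D_i-D_i^0|>\tau/2$. So alarms stop at most $500\Delta^4\nu/K\le\nu/100$ columns.

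Put $y_j=3K(g_j)_+^2\in[0,2K]$. Then
$$\frac{\partial F}{\partial u_l}=\tau+(My)_l-\Lambda y_l .$$
By the assumption on $G$, this exceeds $\tau/2$ for fewer than $\nu/100$ free columns. Let $I$ be the set of all other free columns. Then $|I|\ge0.97\nu$, and
$$(Mu)_l\le\Lambda u_l,\qquad (My)_l+\tau/2\le\Lambda y_l\qquad\text{for } l\in I. \tag{5}$$

For $\xi,h\in\mathbb R^I$, extended by zeros, consider the straight line through the current state with $\dot x=\xi$ and $\dot u_j=u_jh_j$. Dots denote derivatives along this line. For light rows let
$$\pi_i=w_i\langle b_i,u\rangle\langle b_i,y\rangle,\qquad \omega_i=\dot w_i/w_i .$$
Define
$$\|\omega\|_*^2=\sum_{i\text{ light}}\pi_i\omega_i^2,\qquad\|h\|_*^2=\sum_{j\in I}\Lambda y_ju_jh_j^2 .$$
By (5), $\|h\|_*$ is a Euclidean norm on $\mathbb R^I$.

*Step 2: a subspace for $h$.* We have
$$\sum_{i\text{ light}}w_im_i^2\le\mathbf 1^TM\mathbf 1\le2\nu. \tag{6}$$
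Pruning ensures that $\|b_i\|_2^2\le m_i^2/\beta^2$ for light rows. With (2) and (6), this gives $\operatorname{tr}M\le2\nu/\beta^2+\nu/200\le\nu/100$.

Consider the quadratic form $B(h)=\sum_{j,l}y_jM_{jl}u_lh_jh_l$. By (5),
$$|B(h)|\le\tfrac12\sum_jy_j(Mu)_jh_j^2+\tfrac12\sum_l(My)_lu_lh_l^2\le\|h\|_*^2 .$$
So the eigenvalues of $B$ relative to $\|\cdot\|_*$ lie in $[-1,1]$. Their sum is $\sum_{j\in I}M_{jj}/\Lambda\le\nu/100$. If $f$ of them are at most $1/2$, then $(|I|-f)/2-f\le\nu/100$, and hence $f\ge0.31\nu$. Thus there is a subspace $\mathcal H$ of dimension at least $0.31\nu$ on which
$$B(h)\le\tfrac12\|h\|_*^2. \tag{7}$$

*Step 3: a subspace for $\xi$.* Differentiating the slack gives
$$\dot s_i=\sum_{j\in S_i}\left(-a_{ij}+\frac{\beta b_{ij}x_j}{\sqrt{E_i}}\right)\xi_j,\qquad\ddot s_i\ge\frac\beta{\sqrt{E_i}}\sum_jb_{ij}\xi_j^2 .$$
Because of pruning, the coefficient of $\xi_j$ in $\dot s_i$ is at most $2|a_{ij}|$ in absolute value. With $\rho_i=4/s_i+\lambda$ we have $\omega_i=-\rho_i\dot s_i$ and
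$$\frac{\ddot w_i}{w_i}=\omega_i^2+\frac{4\dot s_i^2}{s_i^2}-\rho_i\ddot s_i\le\frac54\omega_i^2-\rho_i\ddot s_i. \tag{8}$$

Call a light row *tight* if $s_i<\sqrt{E_i}/(20\lambda)$, and *loose* otherwise. A tight row has $\lambda s_i<1$, and hence $w_im_i^2\ge20^4/(4e)>200$. By (6) there are at most $\nu/100$ tight rows. A loose row has $\rho_i\le100\lambda/\sqrt{E_i}$.

Put $\delta_j=\sum_{i\text{ loose}}\pi_i\rho_ib_{ij}/\sqrt{E_i}$. The form $\sum_{i\text{ loose}}\pi_i\omega_i^2$ is positive semidefinite in $\xi$, and its $j$th diagonal entry is at most $400\lambda\delta_j$. Coordinates with $\delta_j=0$ do not occur in it. On the other coordinates, its trace relative to $\sum_j\delta_j\xi_j^2$ is at most $400\lambda\nu$. So at most $\nu/10$ of its relative eigenvalues exceed $4000\lambda$. Thus there is a subspace $\mathcal X$ of dimension at least $0.87\nu$ on which
$$\sum_{i\text{ loose}}\pi_i\omega_i^2\le4000\lambda\sum_j\delta_j\xi_j^2. \tag{9}$$

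*Step 4: the curvature.* Inside $\mathcal X\times\mathcal H$ impose the following linear conditions: $\dot D_i=0$ for heavy rows, $\dot s_i=0$ for tight rows, and $\dot g_j=0$ for all $j\in J$. By (2) there are at most $\nu/100$ heavy rows. The resulting subspace has dimension at least $(0.87+0.31-1.02)\nu\ge\nu/10$. Fix $(\xi,h)$ in it.

The condition $\dot g_j=0$ reads
$$\Lambda u_jh_j-\sum_lM_{jl}u_lh_l=\sum_{i\text{ light}}b_{ij}w_i\langle b_i,u\rangle\omega_i .$$
Multiply it by $y_jh_j$ and sum over $j$. By (7), Cauchy–Schwarz and the first part of (5),
$$\tfrac12\|h\|_*^2\le\sum_{i,j}y_jb_{ij}w_i\langle b_i,u\rangle\,\omega_ih_j\le\|\omega\|_*\|h\|_* .$$
Hence $\|h\|_*\le2\|\omega\|_*$. Cauchy–Schwarz and the second part of (5) now give
$$y^T\dot M\dot u=\sum_{i,l}w_i\langle b_i,y\rangle b_{il}u_l\,\omega_ih_l\le\|\omega\|_*\|h\|_*\le2\|\omega\|_*^2 .$$
Using (8), we obtain
$$\sum_jy_j\ddot g_j=y^T\ddot Mu+2y^T\dot M\dot u\le\frac{21}4\|\omega\|_*^2-\beta\sum_j\delta_j\xi_j^2\le0 .$$
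The last inequality follows from (9), because $\omega_i=0$ on tight rows and $\beta\ge21000\lambda$. Since $\dot g_j=0$ for all $j$ and $\dot D_i=0$ for heavy rows,
$$\ddot F=-2\|\xi\|_2^2+\sum_jy_j\ddot g_j\le-2\|\xi\|_2^2 .$$

It remains to compare $\dot u$ with $\xi$. On $I$ we have $u_j\le K/\tau$ and $\Lambda y_j\ge\tau/2$. Therefore
$$\|\dot u\|_2^2\le2K\tau^{-2}\|h\|_*^2\le8K\tau^{-2}\|\omega\|_*^2 .$$
If $\omega_i\ne0$, then $S_i$ contains a free column, so $u\le K/\tau$ on $S_i$. By Lemma 2, $\pi_i$ and $\rho_i$ are then poly. It follows that $\|\dot u\|_2^2\le\mathrm{poly}\cdot\|\xi\|_2^2$. Thus $\ddot F\le-(\|\xi\|_2^2+\|\dot u\|_2^2)/Q$ on the whole subspace, and the Courant–Fischer theorem completes the proof. □

### 3.4 The algorithm

Fix $Q$ as in Lemmas 2 and 3, and put
$$\gamma=\min\left\{\frac{\tau^2}{400},\frac1{20Q^5}\right\},\qquad \eta=\frac{\gamma}{10^4Q}.$$
To move along all negative directions at once, we apply a polynomial in $H$ to a random vector. On $[-1,1]$ the binomial series gives
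$$|y|=1-\sum_{q\ge1}\alpha_q(1-y^2)^q,\qquad 0<\alpha_q=O(q^{-3/2}).$$
Since $(-y)_+=(|y|-y)/2$, truncating the series yields a polynomial $P$ of degree $O(\eta^{-2})$ with $|P(y)-(-y)_+|\le\eta$ on $[-1,1]$.

Algorithm **Dist-Sign** (Algorithm 1) also uses a clipping level $\Gamma=\mathrm{poly}$ and a step size $\sigma=1/\mathrm{poly}$. They are chosen, in this order, in the proof of Lemma 4.

**Alg. 1 Dist-Sign**$(A,\Delta,\lambda)$

```
1: x ← 0; Clean-Up
2: for t = 1 to 1/τ do
3:    initialize u by (4)
4:    repeat ⌈25/(γσ²)⌉ times
5:       determine the free columns, G and H
6:       ζ ← independent random signs, one per free variable
7:       z ← P(H/Q)ζ, with each coordinate clipped to [−Γ, Γ]
8:       add σz − σ²G to the free variables
9:    Clean-Up
10: return χ_j = sign(x_j), using a random sign if x_j = 0
```

**Lemma 4** *Phase $t$ establishes $\mathcal I(t)$ and takes poly rounds. With probability at least $1/2$, it finishes at least $\nu/100$ columns.*

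*Proof* Each coordinate of $P(H/Q)\zeta$ is a sum of random signs whose coefficient vector has norm at most 2. By Hoeffding's inequality, we can choose $\Gamma$ so that a step involves clipping with probability at most $\eta$. For small $\sigma$ every step has $\ell_\infty$-norm at most $1/Q$. By Lemma 2 all states are safe, which gives $\mathcal I(t)$.

Condition on the state before a step. Clipping is an odd function, so $\mathbb E z=0$. With or without clipping, the squared norm of the vector is at most $8\nu$. Let $\theta_1,\theta_2,\dots$ be the at most $2\nu$ eigenvalues of $H$. Then
$$\mathbb E[z^THz]\le\sum_l\theta_lP(\theta_l/Q)^2+16Q\nu\eta\le-\frac1{Q^2}\sum_l(-\theta_l)_+^3+22Q\nu\eta .$$
By Lemma 2, the expected change of $F$ is at most
$$-\sigma^2\|G\|_2^2+\tfrac12\sigma^2\,\mathbb E[z^THz]+\sigma^3\nu\cdot\mathrm{poly}.$$
This remains true if every coordinate of the step is computed with error at most $\sigma^3$. For small $\sigma$, the expected change is at most $\gamma\sigma^2\nu/100$ in every state. By Lemma 3, in a regular state it is at most $\gamma\sigma^2\nu/100-\gamma\sigma^2\nu$.

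The phase starts with $F\le4\nu$, so $\mathbb EF\le5\nu$ at every step. Since $F\ge0$, the expected number of steps that start in a regular state is at most $5/(\gamma\sigma^2)$. Hence at some step the state is regular with probability at most $1/5$. At that step $F>20\nu$ with probability at most $1/4$. So with probability above $1/2$, at least $\nu/100$ columns are finished by then. Finished columns do not move again.

The entries of $M$, $G$ and $H$ at a column, and its status, depend only on data within constant distance in the network. Degrees are at most $\Delta$, so this data can be collected in poly rounds. The same holds for multiplying a vector by $M$ or $H$. Lines 3 and 7 consist of poly such multiplications.

Finally, the state is stored in fixed-point form. Numerical errors accumulate only additively in Lines 3 and 7, because $M/\Lambda$ and $\mathrm{Id}-(H/Q)^2$ are contractions. So numbers with poly bits give the required accuracy. □

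**Theorem 5** *Given a $(\Delta,\lambda)$-bounded matrix $A$, Algorithm **Dist-Sign** computes a sign vector $\chi$ in $\mathrm{poly}(\Delta\log n)$ rounds. It satisfies $\mathbb E\chi=0$, and $\|A\chi\|_\infty=O(\lambda)$ with high probability.*

*Proof* By Lemma 4, each phase multiplies the expected number of alive columns by at most $199/200$. With high probability, no column is alive at the end. The final tracked sum of a row is then at most $21\beta$, since the row either had positive slack or was heavy just before its support became empty.

We compare this tracked sum with $\langle a_i,\chi\rangle$. Pruned entries contribute a difference of at most $58\beta$, by Lemma 1. Entries removed with finished columns contribute at most $\Delta\cdot\frac1\Delta=1$. The initial truncation contributes at most 1. Hence $\|A\chi\|_\infty\le80\beta$.

Negating $x$ and exchanging each row with its negation leaves $M$, $F$ and the set of free columns unchanged. Therefore, negating all $x$-coordinates of all the vectors $\zeta$ negates the trajectory of $x$. This remains true in finite precision if numbers are truncated toward zero. Thus $\chi$ and $-\chi$ have the same distribution. □

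Long rows can be handled by cutting them into pieces.

**Corollary 6** *There is an absolute constant $C$ with the following property. Let $A$ have at most $k$ nonzeros per column, and let $L$ be a positive integer. In $\mathrm{poly}(kL\log n)$ rounds one can compute signs $\chi$ with $\mathbb E\chi=0$ such that, with high probability, every row satisfies*
$$|\langle a_i,\chi\rangle|\le C\varphi(k,L)\left(\|a_i\|_\infty+\|a_i\|_1/L\right).$$
*In particular, the bound $C\sqrt k\,\|a_i\|_\infty+\varepsilon\|a_i\|_1$ can be achieved in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds.*

*Proof* Each row sorts its nonzeros by decreasing absolute value and cuts them into consecutive pieces of $L$ entries. The last piece may be shorter. The maxima of the pieces sum to at most $\|a_i\|_\infty+\|a_i\|_1/L$. Treat each piece, divided by its maximum, as a separate row that is simulated by the same node.

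If $L\ge k$, divide the new matrix by $\sqrt k$ and apply Theorem 5 with $\lambda=1$. If $L<k$, divide it by $\sqrt L$. Then the rows have norm at most 1 and the columns have squared norm at most $k/L$, so the theorem applies with $\lambda^2=\ln(ek/L)$. In both cases the signed sum of a piece is $O(\varphi(k,L))$ times its maximum. For the last claim take $L=\lceil Ck/\varepsilon\rceil$. □

Applied to the incidence matrix of a hypergraph of rank $k$, this gives the imbalance $\varepsilon\deg(v)+O(\sqrt k)$ stated in the introduction.

## 4 Distributed approximation algorithms

In this section we compute a fractional packing of stars and round it using Corollary 6. We delete every edge with $d(c)>cap(s)$, since no feasible assignment uses it. We may assume that some star remains and that $\varepsilon$ is below a small absolute constant. We may also assume $\varepsilon\ge1/n$, since otherwise there is time to collect each connected component at one node.

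### 4.1 Fractional assignment

The linear program has a variable $z_q\ge0$ for each star $q$. Its profit $p_q$ is that of the client $c$ of $q$. Put $a_{cq}=1$, put $a_{sq}=d(c)/cap(s)$ for the servers $s$ of $q$, and put $a_{vq}=0$ for all other nodes $v$. The constraints are
$$\ell_v\triangleq\sum_qa_{vq}z_q\le1\quad\text{for every node } v .$$
The optimum satisfies $\mathrm{LP}\ge\mathrm{OPT}\ge1$.

We use the multiplicative method of [2,5]. We include a proof because there may be $n^{k+1}$ variables, and they must share the edges of the network.

**Lemma 7** *A feasible solution of value $(1-O(\varepsilon))\mathrm{LP}$ can be computed in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds.*

*Proof* Let $\mu=\varepsilon^{-1}\ln(U^2/\varepsilon)$ and $\alpha=1/(64\mu)$. Start with $z_q=n^{-k-1}/2$, so that $\ell_v\le1/2$. In each of $T$ iterations compute
$$y_v=e^{\mu(\ell_v-1)},\qquad c_q=\sum_va_{vq}y_v,\qquad e_q=\min\{1,\,c_q/p_q-1\},$$
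and multiply $z_q$ by $\exp(-\alpha e_q)$. A client stores the variables of its own stars. It sends each server only its total contribution to $\ell_s$, and the server returns $\ell_s$. The update is $O(1)$-Lipschitz in the variables $\ln z_q$, so numbers with $\mathrm{poly}(T)$ bits are accurate enough.

If $\ell_v\ge1+\varepsilon$, then no variable of $v$ increases. Hence $\ell_v\le1+2\varepsilon$ at all times. The nodes with $\ell_v\le1-\varepsilon$ contribute at most $\varepsilon$ to $\sum_vy_v$.

Let
$$\Psi=\sum_qp_qz_q-\frac1\mu\sum_vy_v,\qquad Z=\sum_qz_q|c_q-p_q||e_q| .$$
The first-order gain of $\Psi$ in one iteration is at least $\alpha Z/2$. If $\ell'_v$ denotes the new value of $\ell_v$, the remainder is at most
$$\mu\sum_vy_v(\ell_v'-\ell_v)^2\le8\mu\alpha^2\sum_qc_qz_qe_q^2\le16\mu\alpha^2Z=\alpha Z/4 .$$
Here we used Cauchy–Schwarz and the inequality $c_q|e_q|\le2|c_q-p_q|$. The value $\Psi$ starts above $-\mathrm{LP}$ and never exceeds $2\mathrm{LP}$. Let bars denote averages over the iterations. Then $\bar Z\le\varepsilon^2\mathrm{LP}$, provided that $T\ge12/(\alpha\varepsilon^2)$.

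Since $z_q\le2$ at the end, we have $\bar e_q\ge-\varepsilon$, provided that $T\ge\ln(4n^{k+1})/(\alpha\varepsilon)$. Thus $\bar c_q\ge(1-\varepsilon)p_q$, and weak duality gives $\sum_v\bar y_v\ge(1-\varepsilon)\mathrm{LP}$. In every iteration,
$$(1-\varepsilon)\sum_vy_v-\varepsilon\le\sum_vy_v\ell_v=\sum_qc_qz_q\le(1+\varepsilon)\sum_qp_qz_q+Z/\varepsilon .$$
Averaging shows that the feasible solution $\bar z/(1+2\varepsilon)$ has the claimed value. □

### 4.2 Rounding

Each client samples several candidate stars and then eliminates half of them at a time. The signing algorithm coordinates the eliminations. This follows the halving argument of Lovász, Spencer and Vesztergombi [24].

**Alg. 2 Round**$(z,L)$

```
1: choose h such that 2^h = Θ(L log n)
2: each client draws 2^h independent candidates; a candidate is
   its star q with probability z_q, and is empty otherwise
3: for t = h downto 1 do
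4:    each client arranges its 2^t candidates in pairs
5:    form a matrix with a row per server and a column per pair:
      the load vector of the first candidate minus that of the second
6:    compute χ by Corollary 6 with parameters 2k and 2^t L
7:    keep the first candidate of a pair if its sign is +1,
      and keep the second candidate otherwise
8: each client selects its remaining candidate
```

**Lemma 8** *There is an absolute constant $C'$ with the following property. Let $z$ be feasible, let $f_s=\ell_s\cdot cap(s)$, and let $L\ge\ln(ek)$ be an integer. Algorithm **Round** takes $\mathrm{poly}(kL\log n)$ rounds and selects each star $q$ with probability $z_q$. With high probability, every server $s$ gets load at most*
$$f_s+C'\varphi(k,L)\left(d_{\max}(s)+f_s/L\right).$$

*Proof* A client simulates its own columns. So each network edge carries at most $2^h$ edges of the matrix, which gives the running time. Conditioned on the past, a candidate survives an iteration with probability $1/2$, because $\mathbb E\chi=0$. This gives the marginals.

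Fix a server $s$ and write $\varphi=\varphi(k,L)$. Let $f^{(t)}$ be $2^{-t}$ times the total demand that the candidates place on $s$ when $2^t$ of them remain per client. Put $Y_t=f^{(t)}+Ld_{\max}(s)$. By Bernstein's inequality, with high probability
$$Y_h\le(1+1/L)\left(f_s+Ld_{\max}(s)\right).$$

In iteration $t$ we have $f^{(t-1)}-f^{(t)}=2^{-t}\langle a_s,\chi\rangle$. Moreover, $\|a_s\|_\infty\le d_{\max}(s)$ and $\|a_s\|_1\le2^tf^{(t)}$. By Corollary 6 and (1), with high probability
$$Y_{t-1}\le\left(1+C2^{-t/2}\varphi/L\right)Y_t .$$
The product of all these factors is at most $\exp((1+3C\varphi)/L)$. This is $1+O(\varphi/L)$, since $1\le\varphi\le L$. The final load is $f^{(0)}=Y_0-Ld_{\max}(s)$, and the bound follows. □

A server whose load exceeds the bound of Lemma 8 cancels all of its stars. Then the bound holds with certainty. Every client that has a star has profit at most OPT, so the expected profit decreases by at most $\mathrm{OPT}/n\le\varepsilon\cdot\mathrm{OPT}$.

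**Theorem 9** *Let $k\ge3$, $r\le1/\ln(ek)$ and $\varepsilon\in(0,1)$. There is a distributed algorithm for $r$-restricted $k$-SA that always outputs a feasible assignment, has ratio $1+O(\psi(k,r))+\varepsilon$ in expectation, and runs in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds.*

*Proof* Compute $z$ by Lemma 7. Let
$$L=\lceil\min\{1/r,\,k/\varepsilon\}\rceil,\qquad\theta=C'\varphi(k,L)(r+1/L).$$
Then $L\ge\ln(ek)$ and $\theta=O(\psi(k,r)+\varepsilon)$.

If $\theta\le1/2$, run **Round** on $(1-\theta)z$. By Lemma 8, the load of $s$ is at most $(1-\theta)cap(s)+\theta\cdot cap(s)$. The ratio is $1+O(\theta+\varepsilon)$, and it remains to rescale $\varepsilon$.

If $\theta>1/2$, then $\psi(k,r)=\Omega(1)$, so a constant ratio suffices. Each client independently selects its star $q$ with probability $z_q/100$. Every server whose capacity is exceeded cancels its stars. Condition on $q$ being selected. Since $r<1/2$, a server of $q$ cancels it only if the other clients fill half of its capacity. By the Chernoff bound, this has probability at most $(e/50)^{1/(2r)}\le1/(ek)$. So $q$ survives with probability at least $1-1/e$. □

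**Theorem 10** *For all $k\ge1$ and $\varepsilon\in(0,1)$, there is a distributed algorithm for $k$-SA with overload $O(\sqrt k)$ and ratio $1+\varepsilon$ in expectation that runs in $\mathrm{poly}(k\varepsilon^{-1}\log n)$ rounds. The constant in the overload does not depend on $\varepsilon$.*

*Proof* Compute $z$ by Lemma 7, and run **Round** on $z/(1+C'\varepsilon)$ with $L=\lceil k/\varepsilon\rceil$. By Lemma 8, the load of $s$ is at most $cap(s)+C'\sqrt k\,d_{\max}(s)$. The ratio is $1+O(\varepsilon)$, and we rescale $\varepsilon$. □

## 5 Lower bound

In this section we show that Theorems 9 and 10 are optimal up to constant factors. We first encode set disjointness as a system of linear equations in which the two parties share few unknowns. We then combine copies of the system through a sign matrix, so that violated equations force servers to leave capacity unused.

### 5.1 A system of equations

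In set disjointness, Alice holds $X\subseteq[T]$ and Bob holds $Y\subseteq[T]$. Deciding with bounded error whether the sets intersect requires $\Omega(T)$ bits of communication [30]. We may assume that both sets are nonempty.

We use PCPs of proximity [10,13] in the following form. There is a constant $\gamma_0>0$ such that every Boolean circuit with input $w$ can be converted into a polynomial-size 3CNF formula, in $w$ and auxiliary variables, with two properties:

- If the circuit accepts $w$, then some setting of the auxiliary variables satisfies the formula.
- If $w$ has relative Hamming distance at least $1/20$ from every accepted input, then every setting violates at least a $\gamma_0$-fraction of the clauses.

A *system* consists of 0/1 unknowns and equations. Each unknown has a positive integer *size*. Equation $e$ demands that the size-weighted sum of a certain set of unknowns equals a *target* $t_e$, which is at least each of their sizes. The *deviation* of $e$ is this sum minus $t_e$. Let $W=\sum_et_e$.

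**Lemma 11** *There is a constant $\gamma_1>0$ such that, after exchanging $O(\log^2T)$ bits, Alice and Bob can construct a system with $W=T^{O(1)}$, with $O(W)$ unknowns, and with the following properties.*

1. *Every unknown occurs in one, two or three equations.*
2. *Each unknown and each equation belongs to one player, who knows it. An equation contains only unknowns of its owner, apart from $O(\log T)$ occurrences in total. These occurrences and their sizes are known to both players.*
3. *If $X\cap Y\ne\emptyset$, then the system has a solution.*
4. *If $X\cap Y=\emptyset$, then every setting has total absolute deviation at least $\gamma_1W$.*

*Proof* Fix a binary code for $[T]$ with length $O(\log T)$ and relative distance at least $1/10$. Each player converts a circuit that accepts exactly the codewords of that player's set. The two formulas share only the variables of $w$. By repeating its list of clauses, each formula is given between $m$ and $2m$ clauses, for a common value $m=T^{O(1)}$.

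If the sets intersect, the two formulas can be satisfied together. Otherwise every $w$ has distance at least $1/20$ from one of the two sets of codewords. In that case every truth assignment violates at least $\gamma_0m$ clauses.

Let $N_v$ be the total number of occurrences of the variable $v$, and discard variables with $N_v=0$. The players exchange their counts for the variables of $w$. The system has three kinds of equations.

- For each variable $v$ there are unknowns $z_v$ and $z_{\neg v}$ of size $N_v$, with the equation $N_vz_v+N_vz_{\neg v}=N_v$.
- For each formula that contains $v$ and each literal $a\in\{v,\neg v\}$, there are $N_v$ new unknowns $z_{a,i}$ of size 1, called the copies of $a$. Their equation is $N_vz_{\neg a}+\sum_iz_{a,i}=N_v$. Each occurrence of $a$ in that formula is given its own copy.
- For each clause, its three copies and two new unknowns of size 1 must sum to 3.

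For the variables of $w$, Alice owns the unknowns and equations of the first kind. Everything else belongs to the owner of the corresponding formula. Properties 1–3 follow directly, and $W\le72m$.

For Property 4, fix a setting and declare $v$ true if $z_v=1$. Consider a violated clause. Either its own equation has nonzero deviation, or it uses a copy with value 1 of a false literal $a$. In the latter case, if $z_{\neg a}=1$, then each such copy adds 1 to the deviation of its equation of the second kind. If $z_{\neg a}=0$, then $z_v=z_{\neg v}=0$. The first equation of $v$ then has absolute deviation $N_v$, which pays for all occurrences of $v$. Hence the total absolute deviation is at least $\gamma_0m\ge\gamma_0W/72$. □

### 5.2 Amplification

**Lemma 12** *Let $k\ge3$ and $r\le1/\ln(ek)$. There are a matrix $H\in\{-1,1\}^{N\times B}$, with $B\le N\le k/3$ and $B=O(1/r)$, and a number $\Phi=\Omega(\psi(k,r)/r)$, such that*
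$$\|H\delta\|_\infty\ge\Phi\|\delta\|_1/B\quad\text{for all }\delta\in\mathbb R^B .$$

*Proof* Let $h_1,\dots,h_{100b}$ be independent uniform vectors in $\{-1,1\}^b$. For a unit vector $\delta$, Khintchine's inequality gives $\mathbb E|\langle h_1,\delta\rangle|\ge1/\sqrt3$. Let $\epsilon_i$ be independent random signs. By the symmetrization and contraction inequalities [23],
$$\mathbb E\sup_{\|\delta\|_2=1}\Big(\mathbb E|\langle h_1,\delta\rangle|-\frac1{100b}\sum_i|\langle h_i,\delta\rangle|\Big)\le\frac{2}{100b}\,\mathbb E\Big\|\sum_i\epsilon_ih_i\Big\|_2\le\frac15 .$$
So the vectors can be fixed in such a way that, for every $\delta$, the average of $|\langle h_i,\delta\rangle|$ is at least $\|\delta\|_2/3$.

Let the rows of $H$ be all concatenations $(\pm h_i,\dots,\pm h_i)$ of $t$ blocks. Then $B=tb$ and $N=100b\,2^t$. For $\delta=(\delta^1,\dots,\delta^t)$,
$$\|H\delta\|_\infty=\max_i\sum_{a=1}^t|\langle h_i,\delta^a\rangle|\ge\frac13\sum_{a=1}^t\|\delta^a\|_2\ge\frac{\|\delta\|_1}{3\sqrt b}.$$
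Thus we may take $\Phi=t\sqrt b/3$.

If $kr\ge1800$, choose $t=\lfloor\ln(kr/600)\rfloor\in[1,1/r]$ and $b=\lfloor1/(rt)\rfloor$. Then $N\le k/6$, $B\le1/r$ and $\Phi=\Omega(\sqrt{t/r})$, as required.

If $kr<1800$, it suffices to achieve $\Phi=\Omega(\sqrt k)$, because $\psi(k,r)\le r\sqrt k$. For $k\ge600$ choose $t=1$ and $b=\lfloor k/600\rfloor$. For $k<600$ use the matrix $H=(1)$ with $\Phi=1$. □

**Theorem 13** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $k\ge3$, $r\le1/\ln(ek)$ and $n\ge(k/r)^{1/c_1}$. Every randomized CONGEST algorithm for $r$-restricted $k$-SA with ratio $1+c_0\psi(k,r)$ in expectation needs $\Omega(n^{c_1})$ rounds, even if it is allowed overload $c_0\psi(k,r)/r$. In particular, for $r=1/k$, the bound applies to ratio $1+c_0/\sqrt k$ with overload $c_0\sqrt k$.*

*Proof* Take the system of Lemma 11 and the matrix of Lemma 12, and let $f=\lceil1/r\rceil$. We build an instance in which every client requires all of its neighbors.

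- For each equation $e$, each row $h\in[N]$ and each sign $\pm$, there is a server $(e,h,\pm)$. Its capacity is $\left(f+|\{i:H_{hi}=\pm1\}|\right)t_e$.
- For each unknown $z$ and each $i\in[B]$, there is a client $(z,i)$. It is adjacent to the server $(e,h,H_{hi})$ for every $h$ and every equation $e$ that contains $z$. Its demand is the size of $z$. Its profit is that size times the number of equations that contain $z$.
- For each equation $e$, there are $f$ filler clients with demand $t_e$ and profit $2t_e$. They are adjacent to all $2N$ servers of $e$.

All requirements are at most $3N\le k$. A server $s$ of equation $e$ has $d_{\max}(s)=t_e$, so the instance is $r$-restricted.

Choose any row $h$ for each equation $e$. The profit of an assignment equals the sum, over all $e$, of the loads of $(e,h,+)$ and $(e,h,-)$. The capacities of these servers sum to $P\triangleq(2f+B)W$. If the system has a solution, serve all fillers and all clients $(z,i)$ with $z=1$. This fills every server exactly, so $\mathrm{OPT}=P$.

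Now consider any assignment with overload $V\triangleq\gamma_1\Phi/8$. For each $i\in[B]$, the served clients $(z,i)$ define a setting of the unknowns. Let $\delta_e\in\mathbb R^B$ list the deviations of equation $e$ under these $B$ settings.

Let $o_\pm$ be the load of $(e,h,\pm)$ minus its capacity. Then $o_+-o_-=(H\delta_e)_h$ and $o_\pm\le Vt_e$. Hence
$$o_++o_-\le2Vt_e-|(H\delta_e)_h| .$$
Choosing the best $h$ for each $e$, we find that the profit is at most
$$P+2VW-\frac\Phi B\sum_e\|\delta_e\|_1 .$$
Put $\Omega_0=\gamma_1\Phi W$. The profit is always at most $P+\Omega_0/4$. If $X\cap Y=\emptyset$, then by Lemma 11 it is at most $P-3\Omega_0/4$.

Since $2f+B=O(1/r)$, we have $\Omega_0/P=\Omega(\psi(k,r))$. Choose $c_0$ so small that $c_0\psi(k,r)/r\le V$ and $c_0\psi(k,r)P\le\Omega_0/20$. If the sets intersect, the expected profit of the algorithm is at least $P-\Omega_0/20$. Apply Markov's inequality to the nonnegative difference between $P+\Omega_0/4$ and the profit. It shows that the profit exceeds $P-3\Omega_0/4$ with probability at least $0.7$. Hence the profit decides set disjointness.

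Each player simulates the nodes that come from that player's unknowns and equations. By Lemma 11, only $O(BN\log T)=O(k^2\log T)$ edges join the two parts. At the end, the players add up their profits. The instance has $(k/r)\,T^{O(1)}$ nodes, and its numbers are polynomially bounded. If $c_1$ is small enough, we can choose $T=\lceil n^{4c_1}\rceil$ and pad the instance to $n$ nodes with isolated servers.

An algorithm with $R$ rounds thus yields a protocol with $O((R+1)k^2\log^2n)$ bits. This quantity must be $\Omega(T)$, and $k\le n^{c_1}$. It follows that $R=\Omega(n^{c_1})$. □
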